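\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\Lft}{\mathsf{Left}}
\newcommand{\Rgt}{\mathsf{Right}}
\newcommand{\Bt}{\mathsf{Bot}}
\newcommand{\Tp}{\mathsf{Top}}
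\newcommand{\hole}{\mathsf{hole}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\prv}{\mathsf{prev}}

\begin{document}

\title{Q-Partitions Are Undecidable in $\EL$:\\ Limits of Query Optimization in Interactive Knowledge Base Debugging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interactive debugger narrows down the possible repairs (diagnoses) of a faulty knowledge base by asking whether certain sentences should hold. Each query divides the diagnoses according to the answer they predict, and this division is its q-partition. Rodler proposed to search only the canonical q-partitions, which can be generated without a reasoner. It was later conjectured that these include every q-partition in which all diagnoses predict an answer. We give a counterexample and ask whether \emph{any} algorithm could search the full space.

For the description logic $\EL$ the answer is negative, although reasoning in $\EL$ takes polynomial time. Whether a given partition is a q-partition is undecidable, already for three diagnoses, one role name and one negative test case. No algorithm computes optimal queries for the split-in-half or the entropy measure.

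The obstacle persists over whole sessions. For every $n\geq 3$ and every deterministic, terminating debugger, there is an instance with $n$ minimal diagnoses on which the debugger needs $n-1$ queries in the worst case, whereas $\lceil\log_2 n\rceil$ queries suffice. Here, as usual, a query must exclude a diagnosis under either answer. These results also hold if queries may use any decidable extension of $\EL$ by existential rules. In contrast, q-partitions are decidable in Propositional Logic, in Datalog and for $\ALC$ TBoxes, with consistency as the only requirement.
\end{abstract}

\section{Introduction}

A knowledge base (KB) with an unwanted entailment can usually be repaired in many ways. Each minimal set of axioms whose removal cures the fault is a \emph{minimal diagnosis}, and logic alone does not tell which of them is right. Interactive debuggers \cite{SFFR,Rod15} therefore consult a user. They present a set of sentences, a \emph{query}, and ask whether it holds in the intended domain. Since the user's time is the scarce resource, the aim is to ask few queries.

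The usual measures of query quality depend only on the \emph{q-partition} of a query, which records the diagnoses excluded by each answer. Rodler \cite{Rod16} used this to reverse the order of work: first find a good q-partition, then find a query for it. His search visits the \emph{canonical} q-partitions, which are induced by sets of axioms of the KB itself. He left open whether this misses any q-partition in which every diagnosis predicts an answer \cite[Sec.~3.4.2]{Rod16}. Rodler, Schmid and Schekotihin examined about $900\,000$ q-partitions and conjectured that it does not \cite[Conj.~1]{RSS}. Their guarantee of optimality among all queries \cite[Thm.~3]{RSS} assumes this conjecture.

The conjecture fails, even for the running example of \cite{Rod16} (Example~\ref{ex:running}). One would then like to repair the search, if necessary at the price of many reasoner calls. The framework assumes that reasoning is decidable, and there are only finitely many partitions to examine. So can the search be made complete?

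We show that the answer depends on the logic:
\begin{enumerate}
\item In Propositional Logic, in Datalog and for $\ALC$ TBoxes, a complete search is possible (Propositions~\ref{prop:bool} and~\ref{prop:datalog}).
\item In $\EL$, the tractable logic at the core of ontologies such as SNOMED CT, it is undecidable whether a partition of three diagnoses is a q-partition (Corollary~\ref{cor:undec}).
\item For any fixed number $n\geq3$ of diagnoses, no algorithm can even distinguish two extreme kinds of $\EL$ instances. In the first kind, every division of the diagnoses into two nonempty parts is induced by a query. In the second, every query is entailed by just one repair, and this remains so after any number of negative answers (Proposition~\ref{prop:main}).
\item Consequently, every deterministic, terminating debugger needs $n-1$ queries on some instance where $\lceil\log_2 n\rceil$ suffice (Corollary~\ref{cor:session}). No session on these instances can be longer than $n-1$ queries.
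\end{enumerate}
Results 2 to 4 are the main contribution. They remain true when queries may use inverse roles, nominals or other constructs expressible by existential rules, as long as reasoning stays decidable.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} discusses related work, treats the decidable cases, and then develops the construction for $\EL$ and its consequences. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}

Every logic $\LL$ considered here is a fragment of first-order logic with decidable entailment. We do not assume unique names. KBs, test cases and queries are finite sets of sentences, read conjunctively. Consistency is the only general requirement on a repaired KB.

$\EL$ concepts are built from $\top$ and concept names by $C\sqcap D$ and $\exists r.C$. Sentences are inclusions $C\sqsubseteq D$, and a finite set of them is a TBox. Entailment in $\EL$ is decidable in polynomial time \cite{BBL}. The logic $\ALC$ adds negation, and hence $\bot$, $\sqcup$ and $\forall r.C$.

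An \emph{existential rule} is a sentence $\forall\bar x\,(\beta(\bar x)\to\exists\bar y\,\eta(\bar x,\bar y))$, where $\beta$ and $\eta$ are conjunctions of function-free atoms. Constants and equality are allowed, and $\eta$ may be $\bot$. We call $\LL$ a \emph{Horn extension of $\EL$} if it contains all $\EL$ inclusions and each of its sentences is equivalent to a finite set of existential rules. Examples are $\EL$ itself, $\EL$ with inverse roles, and $\EL^{++}$ without concrete domains.

\subsection{Diagnoses}

We follow \cite{Rod16}. A \emph{diagnosis problem instance} (DPI) $\langle\K,\B,P,N\rangle$ consists of a possibly faulty KB $\K$, a consistent background KB $\B$ disjoint from $\K$, and finite sets $P$ and $N$ of positive and negative test cases. A set of sentences is \emph{faulty} if it is inconsistent or entails some $\nu\in N$.

A set $\D\subseteq\K$ is a \emph{diagnosis} if $(\K\setminus\D)\cup\B\cup\bigcup P$ is not faulty. For a diagnosis $\D_i$ we denote this repaired KB by $\K_i^*$. Minimality of diagnoses refers to set inclusion.

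\subsection{Queries, Q-Partitions and Sessions}

Let $\DD$ be a set of minimal diagnoses and $Q$ a finite set of $\LL$-sentences. Put
\[
\DD^+(Q)=\{\D_i\in\DD\mid \K_i^*\models Q\},\qquad
\DD^-(Q)=\{\D_i\in\DD\mid \K_i^*\cup Q\text{ is faulty}\}.
\]
These sets are disjoint, and $\DD^0(Q)$ denotes the rest of $\DD$. If both are nonempty, $Q$ is a \emph{query} and $\langle\DD^+(Q),\DD^-(Q),\DD^0(Q)\rangle$ is its \emph{q-partition}. A positive answer adds $Q$ to $P$ and excludes $\DD^-(Q)$. A negative answer adds $Q$ to $N$ and excludes $\DD^+(Q)$.

A \emph{split} is a partition $\langle\DD^+,\DD^-,\emptyset\rangle$ of $\DD$ with $\DD^+,\DD^-\neq\emptyset$. By \cite[Sec.~3.4.4]{Rod16}, a split is a \emph{canonical} q-partition iff no member of $\DD^-$ is contained in $\bigcup\DD^+$. The conjecture of \cite{RSS} says that no other split is a q-partition.

The split-in-half measure, which is to be minimized, is
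\[
\mathsf{SPL}(Q)=\bigl||\DD^+(Q)|-|\DD^-(Q)|\bigr|+|\DD^0(Q)|=|\DD|-2\min\{|\DD^+(Q)|,|\DD^-(Q)|\}.
\]
Of the entropy measure $\mathsf{ENT}$ we need only one fact: it attains its theoretical optimum exactly when $\DD^+(Q)$ and $\DD^-(Q)$ both have probability $\frac12$ \cite[Sec.~3.2.2]{Rod16}.

A \emph{session} asks queries with respect to the minimal diagnoses of the current DPI until only one is left. A \emph{debugger} is a deterministic algorithm that computes the next query from the initial DPI and the answers so far. It must terminate whenever at least two minimal diagnoses are left. Its running time is not restricted otherwise.

\section{Searching All Q-Partitions}\label{sec:main}

A complete version of the search in \cite{Rod16} would have to solve the following problem.

\begin{problem}[Q-Partition Problem]
Given a DPI over $\LL$, a set $\DD$ of its minimal diagnoses and a split of $\DD$, decide whether the split is the q-partition of some query over $\LL$.
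\end{problem}

\subsection{Related Work}

Earlier debuggers \cite{SFFR,Rod15} build queries from common entailments of prescribed syntactic types. Canonical queries were introduced in \cite{Rod16} and developed further in \cite{RSS,Rod23}. The hardness result usually cited in this area is the NP-completeness of constructing optimal decision trees \cite{HR}. That result assumes an explicit list of tests. Our concern is whether the list can be computed at all.

Infinite sets of $\EL$ consequences have been studied for other purposes. Kriegel \cite{Kri} investigates the closure operators that TBoxes induce on concepts. Haga, Lutz, Marti and Wolter \cite{HLMW} show that the $\EL$ consequences of a disjunctive ontology need not have a finite axiomatization. The closest undecidability result we know is due to Kazakov and Ponomaryov \cite{KP}. It concerns entailment in cyclic networks of $\EL$ ontologies that import each other's consequences in restricted signatures. Our problem involves a single intersection of theories and no signature restriction.

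Several of our tools are known. Direct products describe common subsumers in $\EL$ \cite{BKM} and preserve $\EL$ TBoxes \cite{LPW}. Tilings have been encoded by products in \cite{Wil,tCD}, and products of models underlie undecidability results for more expressive description logics \cite{BLRWZ,FJLPW}. The new ingredient is an encoding in which any two repairs jointly enforce a correct computation, while the sentences shared by all $n-1$ of them still suffice to carry it out. This gives the gap between the two kinds of instances. A further invariant maintains the gap throughout a session.

\subsection{Non-Canonical Q-Partitions and Decidable Cases}

\begin{example}\label{ex:running}
The running example of \cite[Table~1]{Rod16} has the axioms
\begin{gather*}
1\colon \neg H\vee\neg G,\qquad 2\colon X\vee F\to H,\qquad 3\colon E\to\neg M\wedge X,\qquad 4\colon A\to\neg F,\\
5\colon K\to E,\qquad 6\colon C\to B,\qquad 7\colon M\to C\wedge Z.
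\end{gather*}
The background KB and the positive test case amount to $H\to A$, $B\to K$ and $Z\to X$. The negative test cases are $M\to A$, $E\to\neg G$ and $F\to L$. The minimal diagnoses $\D_1,\dots,\D_6$ are $\{2,3\}$, $\{2,5\}$, $\{2,6\}$, $\{2,7\}$, $\{1,4,7\}$ and $\{3,4,7\}$.

Let $Q=\{M\wedge E\wedge X\to A\}$. The KBs $\K_2^*,\K_3^*,\K_4^*$ entail $Q$ by axiom 3, and $\K_5^*,\K_6^*$ entail it by axiom 2 and $H\to A$. Further, $\K_1^*\models M\to E\wedge X$, so $\K_1^*\cup Q\models M\to A$. Thus $\langle\{\D_2,\dots,\D_6\},\{\D_1\},\emptyset\rangle$ is a q-partition. It is not canonical, because $\D_1\subseteq\D_2\cup\D_6$.\qed
\end{example}

Let $\Com(\DD^+)$ be the set of all $\LL$-sentences entailed by every $\K_i^*$ with $\D_i\in\DD^+$.

\begin{lemma}\label{lem:com}
A split is a q-partition iff $\K_j^*\cup\Com(\DD^+)$ is faulty for every $\D_j\in\DD^-$.
\end{lemma}
\begin{proof}
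A query for the split is a subset of $\Com(\DD^+)$, which gives necessity. Conversely, compactness provides for each $\D_j\in\DD^-$ a finite subset of $\Com(\DD^+)$ whose union with $\K_j^*$ is faulty. The union of these subsets is a query for the split.
\end{proof}

\begin{proposition}\label{prop:bool}
Let $\LL$ be Propositional Logic or the set of $\ALC$ inclusions. A split is a q-partition iff for every $\D_j\in\DD^-$ there is a $\nu\in N\cup\{\bot\}$ such that $\K_i^*\cup\K_j^*\models\nu$ for all $\D_i\in\DD^+$. Hence the Q-Partition Problem is decidable. If $|N|\leq1$, every split is a q-partition.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:com}, it suffices to show that $\K_j^*\cup\Com(\DD^+)\models\nu$ iff $\K_i^*\cup\K_j^*\models\nu$ for all $\D_i\in\DD^+$. The forward direction holds since each such $\K_i^*$ entails $\Com(\DD^+)$. In Propositional Logic, the converse holds since the disjunction of these $\K_i^*$ belongs to $\Com(\DD^+)$.

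For $\ALC$ we use the standard passage to generated submodels. Write $\K_i^*$ as $\top\sqsubseteq C_i$. Let $C_i^{k}$ be the conjunction of all concepts $\forall r_1\cdots\forall r_q.C_i$ with $0\leq q\leq k$ and roles from the DPI. For each $k$, the inclusion $\top\sqsubseteq\bigsqcup_{\D_i\in\DD^+}C_i^k$ belongs to $\Com(\DD^+)$. Let $d$ be an element of a model of $\K_j^*\cup\Com(\DD^+)$. As $\DD^+$ is finite, there is one $i$ such that $d$ satisfies $C_i^k$ for all $k$. The submodel generated by $d$ satisfies $\K_i^*\cup\K_j^*$, hence $\nu$. It also preserves the concepts true at $d$. So $d$ satisfies all inclusions in $\nu$, where $\bot$ is read as $\top\sqsubseteq\bot$.

Finally, $\K_i^*\cup\K_j^*$ is faulty for $i\neq j$ by minimality of the diagnoses. If $N=\emptyset$, it entails $\bot$. If $N=\{\nu\}$, it entails $\nu$.
\end{proof}

A Datalog rule is a function-free, equality-free Horn clause whose head is an atom or $\bot$ and whose variables all occur in the body.

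\begin{proposition}\label{prop:datalog}
The Q-Partition Problem is decidable for Datalog rules. For propositional Horn clauses it is decidable in polynomial time.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:com}, it suffices to decide whether $\K_j^*\cup\Com(\DD^+)$ entails a given rule, which is either $\top\to\bot$ or part of a negative test case. Replace its variables by fresh constants, obtaining a set $X_0$ of facts and a head $\eta$. Let $\mathbb A$ consist of $\bot$ and all ground atoms over the fresh constants and the signature of the DPI, which we may assume to contain a constant. Put $\mathit{cl}_i(X)=\{a\in\mathbb A\mid\K_i^*\cup X\models a\}$. Starting from $X_0$, iterate
\[
X\mapsto \mathit{cl}_j\Bigl(\bigcap_{\D_i\in\DD^+}\mathit{cl}_i(X)\Bigr)
\]
until a fixed point $X_\infty$ is reached. This takes at most $|\mathbb A|$ steps. We claim that the rule is entailed iff $\eta\in X_\infty$.

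If $\bot\notin X$ and $a$ lies in the displayed intersection, then $\bigwedge X\to a$, with the fresh constants turned into variables, belongs to $\Com(\DD^+)$. Hence $X_\infty$ follows from $\K_j^*\cup\Com(\DD^+)\cup X_0$.

Conversely, let $\eta\notin X_\infty$. Then $X_\infty$ is a Herbrand model of $\K_j^*$ that refutes the rule. It is also the intersection of those $\mathit{cl}_i(X_\infty)$, $\D_i\in\DD^+$, that omit $\bot$. Each of these is a Herbrand model of $\Com(\DD^+)$, with all other symbols interpreted in one fixed way. Horn clauses are preserved under such intersections.
\end{proof}

\subsection{Rich and Poor Instances}

From now on, fix $n\geq3$ and index the diagnoses by $\Z_n$. Let $\gamma$ be the inclusion $\Start\sqsubseteq\Goal$ between two concept names.

\begin{definition}
An \emph{$n$-choice DPI} is a DPI $\langle\K,\B,\emptyset,\{\{\gamma\}\}\rangle$ such that
\begin{itemize}
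\item $\K=\{\alpha_i\mid i\in\Z_n\}$ consists of $n$ inclusions between concept names,
\item $\B$ is an $\EL$ TBox with one role name, and
\item the minimal diagnoses are exactly the sets $\D_i=\K\setminus\{\alpha_i\}$.
\end{itemize}
For $S\subseteq\Z_n$ we write $\K_S^*=\B\cup\{\alpha_i\mid i\in S\}$, so that $\K_i^*=\K^*_{\{i\}}$.
\end{definition}

The last condition says that no $\K_i^*$ entails $\gamma$, while every $\K^*_{\{i,j\}}$ with $i\neq j$ does. An answer to a query excludes some $\D_i$ and retains another. So no new minimal diagnoses arise in a session, and a session has at most $n-1$ queries. The canonical q-partitions are exactly the $n$ splits with $|\DD^+|=1$.

\begin{definition}
An $n$-choice DPI is
\begin{itemize}
\item \emph{rich} if for every $l\in\Z_n$ there is an $\EL$ TBox $Q_l$ such that $\K_i^*\models Q_l$ for all $i\neq l$ and $\K_l^*\cup Q_l\models\gamma$;
\item \emph{poor} if every query $Q$ consisting of existential rules has $|\DD^+(Q)|=1$, both initially and after any sequence of negative answers to such queries.
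\end{itemize}
\end{definition}

\begin{lemma}\label{lem:rich}
In a rich DPI every split is the q-partition of an $\EL$ query. Moreover, there is a strategy that ends the session after at most $\lceil\log_2n\rceil$ $\EL$ queries, whatever the answers.
\end{lemma}
\begin{proof}
The set $\bigcup_{\D_l\in\DD^-}Q_l$ is a query for the split $\langle\DD^+,\DD^-,\emptyset\rangle$. After a positive answer, all remaining repairs already entail it. So after either answer the remaining $\K_i^*$ are unchanged up to equivalence, and the construction applies again. Choose a split that is as even as possible each time.
\end{proof}

In particular, no DPI is both rich and poor.

\subsection{Encoding a Tiling System}

\paragraph{Tiling Systems.}
A tiling system consists of a finite set $T$ of tiles, relations $H,V\subseteq T^2$ and border sets $\Lft,\Rgt,\Bt,\Tp\subseteq T$. It is \emph{solvable} if for some $w,h\geq1$ there is a map $\tau\colon\{1,\dots,w\}\times\{1,\dots,h\}\to T$ such that
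\begin{itemize}
\item $(\tau(k,j),\tau(k+1,j))\in H$ and $(\tau(k,j),\tau(k,j+1))\in V$ wherever these are defined, and
\item $\tau(1,j)\in\Lft$, $\tau(w,j)\in\Rgt$, $\tau(k,1)\in\Bt$ and $\tau(k,h)\in\Tp$ for all $j,k$.
\end{itemize}
Solvability is undecidable. This is the rectangle tiling problem, or the nonemptiness problem for local picture languages \cite{vEB,GR}. We may assume:
\begin{itemize}
\item[(N1)] If $(t,t')\in H$, then $t\in\Bt\Leftrightarrow t'\in\Bt$ and $t\in\Tp\Leftrightarrow t'\in\Tp$.
\item[(N2)] If $(t,t')\in H$, then $t'\notin\Lft$.
\item[(N3)] Each tile has a \emph{phase} in $\Z_3$, which increases by $1$ along $H$. Tiles in $\Lft$ have phase $0$, and tiles in $\Rgt$ have phase $2$.
\end{itemize}
For (N1) and (N2), give each tile a bottom, a top and a left flag. A flag may be set only on a tile of the corresponding border set, and the flags define the new sets $\Bt$, $\Tp$ and $\Lft$. Require horizontal neighbors to agree on the first two flags, and the right neighbor to have no left flag. For (N3), then cut each tile into three consecutive vertical strips. Neither step changes solvability.

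\paragraph{States.}
Let $m=n-1$. A \emph{full state} $u=(t;g_1,\dots,g_m)$ has a \emph{main tile} $t\in T$ and $m$ \emph{slots} $g_s\in T\times\Z_m$, each holding a tile and a number. Erasing slot $s$ gives the \emph{reduced state} $x=u[s]$, and we put $\hole(x)=s$. The phase of a state is that of its main tile.

Let $\sigma(u)\in\{1,\dots,m\}$ be congruent modulo $m$ to the sum of the numbers in $u$, and let $t'$ be the tile in slot $\sigma(u)$. We call $u$ \emph{proper} if $(t,t')\in H$. In that case
\[
\nxt(u)=(t';g_1,\dots,g_m)[\sigma(u)].
\]
Two properties are immediate:
\begin{itemize}
\item[(S1)] For $s\neq s'$, the reduced states $u[s]$ and $u[s']$ together determine $u$.
\item[(S2)] If a reduced state $x$ has main tile $t'$ and $(t,t')\in H$, then there is exactly one proper $u$ with main tile $t$ and $\nxt(u)=x$. We denote it by $\prv(t,x)$. Its slots arise by filling the hole with $t'$ and the number that makes $\sigma(u)=\hole(x)$.
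\end{itemize}
For two full states, or two reduced states with the same hole, we write $z\uparrow z'$ if the main tiles are related by $V$ and, in every filled slot, the tiles are related by $V$ and the numbers are equal.

\paragraph{The DPI.}
For each $\lambda\in\Z_n$ there is a \emph{gadget} with concept names $X^\lambda_x$ for reduced states $x$, $Y^\lambda_u$ for proper full states $u$, and $W^\lambda_s$ for $1\leq s\leq m$. Each $X$- or $Y$-name $A$ has an \emph{owner} $o(A)\in\Z_n$ and a \emph{consequent} $C_A$:
\begin{itemize}
\item $X^\lambda_x$ has owner $\lambda+\hole(x)$, which differs from $\lambda$. Its consequent is the conjunction of all $Y^\lambda_u$ with $u[\hole(x)]=x$.
\item $Y^\lambda_u$ has owner $\lambda$. Its consequent is $X^\lambda_{\nxt(u)}$.
\end{itemize}
Let $\R_i=\{A\sqsubseteq C_A\mid o(A)=i\}$. Let $\B_0$ consist of the following inclusions, for all $\lambda$:
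\begin{align}
\Start&\sqsubseteq\exists r.X^\lambda_x &&\text{if the main tile of $x$ is in $\Lft\cap\Bt$,}\tag{B1}\\
X^\lambda_x&\sqsubseteq\exists r.X^\lambda_{x'} &&\text{if $x\uparrow x'$ and both main tiles are in $\Lft$,}\tag{B2}\\
X^\lambda_x&\sqsubseteq W^\lambda_{\hole(x)} &&\text{if the main tile of $x$ is in $\Rgt\cap\Tp$,}\tag{B3}\\
X^\lambda_x\sqcap\exists r.W^\lambda_{\hole(x)}&\sqsubseteq W^\lambda_{\hole(x)} &&\text{if the main tile of $x$ is in $\Rgt$,}\tag{B4}\\
\Start\sqcap\exists r.W^\lambda_s&\sqsubseteq\Goal &&\text{for all $s$.}\tag{B5}
\end{align}
A single axiom $\alpha_i$ is to switch on all of $\R_i$. Take fresh names $E_i$, $F_i$ and $M_A$, and let $\alpha_i$ be $E_i\sqsubseteq F_i$. The background KB $\B$ consists of $\B_0$ and, for every $X$- or $Y$-name $A$,
\begin{equation}
A\sqsubseteq\exists r.(M_A\sqcap E_{o(A)}),\qquad A\sqcap\exists r.(M_A\sqcap F_{o(A)})\sqsubseteq C_A.\tag{B6}
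\end{equation}
Let $\Pi=\langle\{\alpha_i\mid i\in\Z_n\},\B,\emptyset,\{\{\gamma\}\}\rangle$. We use the notation $\K_S^*$ and $\K_i^*$ for $\Pi$ whether or not it is an $n$-choice DPI. By (B6), $\K_i^*\models\R_i$.

\paragraph{The Idea.}
An $r$-path labeled with states represents a column of a tiling, and the slots hold candidates for later columns. In gadget $l$, each repair $i\neq l$ fills one particular hole in all possible ways. Two such repairs have different holes, so by (S1) their common consequences select at most one filling. Repair $l$ then advances by one column.

\subsection{Solvable Systems}

\begin{lemma}\label{lem:complete}
If the tiling system is solvable, then for every $l$ there is an $\EL$ TBox $Q_l$ with $\K_i^*\models Q_l$ for all $i\neq l$ and $\K_l^*\cup Q_l\models\gamma$.
\end{lemma}
\begin{proof}
Let $\tau$ be a solution of width $w$ and height $h$. We omit the superscript $l$ and abbreviate
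\[
\langle A_1,\dots,A_h\rangle=\exists r.(A_1\sqcap\exists r.(A_2\sqcap\dots\sqcap\exists r.A_h)\cdots).
\]
For each sequence $u_1\uparrow\dots\uparrow u_h$ of proper full states, let $Q_l$ contain
\begin{equation}\label{eq:query}
\langle X_{u_1[1]},\dots,X_{u_h[1]}\rangle\sqcap\dots\sqcap\langle X_{u_1[m]},\dots,X_{u_h[m]}\rangle\ \sqsubseteq\ \langle Y_{u_1},\dots,Y_{u_h}\rangle.
\end{equation}
If $i=l+s$ with $1\leq s\leq m$, then $\R_i\models X_{u_j[s]}\sqsubseteq Y_{u_j}$ for all $j$. So $\K_i^*$ entails \eqref{eq:query} by way of its $s$-th conjunct.

We prove the following by induction on $k\leq w$. If $x_1\uparrow\dots\uparrow x_h$ are reduced states with main tiles $\tau(k,1),\dots,\tau(k,h)$, then
\[
\K_l^*\cup Q_l\models\Start\sqsubseteq\langle X_{x_1},\dots,X_{x_h}\rangle.
\]
For $k=1$, use (B1) and (B2). For $k>1$, put $u_j=\prv(\tau(k-1,j),x_j)$. The number inserted by (S2) is the same for all $j$, so $u_1\uparrow\dots\uparrow u_h$. The induction hypothesis applies to $u_1[s],\dots,u_h[s]$ for every $s$. Hence \eqref{eq:query} yields $\Start\sqsubseteq\langle Y_{u_1},\dots,Y_{u_h}\rangle$. The inclusions $Y_{u_j}\sqsubseteq X_{x_j}$ of $\R_l$ complete the step.

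A sequence of this kind exists for $k=w$: put a copy of the main tile and the number $0$ in every slot except the first. Now (B3), (B4) and (B5) give $\gamma$.
\end{proof}

\subsection{Unsolvable Systems}

Fix $l\in\Z_n$. We construct a model of $\K_l^*$ that refutes $\gamma$ and satisfies the sentences shared by the other repairs. An element \emph{carries} a concept name if it belongs to its extension.

\paragraph{The Interpretation $\I$.}
A \emph{cell} is a triple $a=(\lambda,t_1\dots t_k,x)$ such that
\begin{itemize}
\item $\lambda\in\Z_n$ and $k\geq1$, with $k=1$ if $\lambda\neq l$,
\item $t_1\in\Lft$ and $(t_j,t_{j+1})\in H$ for $j<k$, and
\item $x$ is a reduced state with main tile $t_k$.
\end{itemize}
We call $\lambda$ the gadget, $t_1\dots t_k$ the row and $k$ the width of $a$. The main tile, hole and phase of $a$ are those of $x$. By (N3), the phase is $k-1$ modulo $3$.

The domain $\Delta$ of $\I$ consists of all cells, a root $\rho$ and an element $*$. There are $r$-edges
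\begin{itemize}
\item from $(\lambda,t_1\dots t_k,x)$ to $(\lambda,t'_1\dots t'_k,x')$ if $(t_j,t_j')\in V$ for all $j$ and $x\uparrow x'$,
\item from $\rho$ to every cell whose main tile is in $\Bt$, and
\item in both directions between $*$ and every element, including $*$.
\end{itemize}
The root carries only $\Start$, and $*$ carries nothing. The cell $a=(\lambda,t_1\dots t_k,x)$ carries exactly the following names:
\begin{itemize}
\item $X^\lambda_x$;
\item $Y^l_{\prv(t_{k-1},x)}$, if $k\geq2$;
\item all conjuncts of the consequent of $X^\lambda_x$, if $\lambda\neq l$;
\item $W^\lambda_{\hole(x)}$, if some path of cells with main tiles in $\Rgt$ starts at $a$ and ends at a cell with main tile in $\Tp$. The path may consist of $a$ alone.
\end{itemize}
By (N3), no cell of width $1$ carries a $W$-name.

\paragraph{Adding the Switches.}
Let $\J$ be an interpretation of $r$, $\Start$, $\Goal$ and the gadget names, with an element $*$ that carries nothing. Define $\widehat\J$ by adding an element $[d,A]$ for each element $d$ and each $X$- or $Y$-name $A$. It has an edge from $d$ and edges to and from $*$. It carries $M_A$. It carries $E_{o(A)}$ iff $d\in A^\J$, and $F_{o(A)}$ iff $d\in C_A^\J$. In addition, $*$ now carries all $E_j$ and $F_j$. All predicates outside $\Pi$ are empty, and all constants denote $*$.

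\begin{lemma}\label{lem:hat}
If $\J$ satisfies $\B_0$ and $\R_j$ for all $j\in S$, then $\widehat\J\models\K_S^*$.
\end{lemma}
\begin{proof}
The new elements carry no name occurring in $\B_0$. So they satisfy no left-hand side of $\B_0$, and they do not change which of its concepts hold at old elements. An element $d$ carrying $A$ differs from $*$, so its only successor carrying $M_A$ is $[d,A]$. This gives (B6). For $j\in S$, the axiom $\alpha_j$ holds at $*$ by definition and at the new elements because $\J\models\R_j$. No other element carries $E_j$.
\end{proof}

Put $\I_l=\widehat\I$.

\begin{lemma}\label{lem:model}
For every tiling system, $\K_l^*\not\models\gamma$. If the system is unsolvable, then $\I\models\B_0$, $\I_l\models\K_l^*$ and $\I_l\not\models\gamma$.
\end{lemma}
\begin{proof}
By (N2), a cell with main tile in $\Lft$ has width $1$. With this, (B1)--(B4) hold in $\I$ by construction. So does $\R_l$. Indeed, the $X$-names owned by $l$ belong to gadgets $\lambda\neq l$, where their consequents are carried, and a cell carrying $Y^l_u$ has state $\nxt(u)$.

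Suppose a successor of $\rho$ carries a $W$-name. The rows along the witnessing path form a rectangle that respects $H$, $V$, $\Lft$ and $\Rgt$. By (N1), its first row lies in $\Bt$ and its last row in $\Tp$. So it is a solution. For an unsolvable system, (B5) therefore holds as well. Lemma~\ref{lem:hat} gives $\I_l\models\K_l^*$, and $\rho$ refutes $\gamma$.

For an arbitrary system, delete all cells of width greater than $1$. No $W$-name is carried any more, and the result satisfies $\B_0\cup\R_l$. Lemma~\ref{lem:hat} again gives a model of $\K_l^*$ that refutes $\gamma$.
\end{proof}

\paragraph{Common Consequences.}
Let $\mathcal M,\mathcal M_1,\mathcal M_2$ be interpretations with the same domain that agree on constants. Suppose that every atom true in $\mathcal M$ is true in $\mathcal M_1$ and $\mathcal M_2$. A \emph{merge map} is a binary operation $\pi$ on the domain such that $\pi(d,d)=d$ for all $d$ and $\pi$ is a homomorphism from $\mathcal M_1\times\mathcal M_2$ to $\mathcal M$. The next lemma is the familiar preservation of existential rules under products and retracts.

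\begin{lemma}\label{lem:merge}
If a merge map exists, every existential rule true in $\mathcal M_1$ and $\mathcal M_2$ is true in $\mathcal M$.
\end{lemma}
\begin{proof}
If the body holds for $\bar d$ in $\mathcal M$, it holds for $\bar d$ in $\mathcal M_1$ and $\mathcal M_2$. Take witnesses for the head in both and combine them componentwise by $\pi$. Since $\pi$ fixes the entries of $\bar d$ and the constants, the result is a witness in $\mathcal M$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let the tiling system be unsolvable and let $i\neq l$. Then $\I_l$ satisfies every existential rule that is entailed both by $\K_i^*$ and by $\K^*_{\Z_n\setminus\{i,l\}}$.
\end{lemma}
\begin{proof}
Put $O_1=\{i\}$ and $O_2=\Z_n\setminus\{i,l\}$. We enlarge $\I_l$ to a model of $\K^*_{O_1}$ and to a model of $\K^*_{O_2}$, and then give a merge map.

\emph{Step 1: the two models.}
The \emph{agent} of a cell $a$ is $l+\hole(a)$ if its gadget is $l$, and is its gadget otherwise. It lies in exactly one of $O_1$ and $O_2$. For $c\in\{1,2\}$, obtain $\J_c$ from $\I$ by adding names to each cell $(\lambda,t_1\dots t_k,x)$ with agent in $O_c$:
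\begin{itemize}
\item If $\lambda=l$, add all conjuncts of the consequent of $X^l_x$.
\item If $\lambda=i$, and thus $c=1$, add all $X^i_{x'}$ with $x'$ of phase $1$.
\item If $\lambda\in O_2$, and thus $c=2$, add all $Y$- and $W$-names of gadget $\lambda$, and all $X^\lambda_{x'}$ whose main tile is not in $\Lft$.
\end{itemize}
In $\J_2$, also add $\Goal$ to the root.

By (N3), the names added in $\J_1$ occur on no left-hand side of $\B_0$, so $\J_1\models\B_0$. In $\J_2$, the left-hand sides of (B1) and (B2) have unchanged extensions, and (B5) holds because $\rho$ carries $\Goal$. The inclusions (B3) and (B4) are unaffected in gadgets $l$ and $i$. They hold in the other gadgets because their cells carry all their $W$-names. So $\J_2\models\B_0$.

Next we check $\J_c\models\R_j$ for $j\in O_c$, gadget by gadget.
\begin{itemize}
\item In gadget $l$, only $X$-names have an owner in $O_c$. A cell carrying such a name has this owner as its agent, so the consequent was added.
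\item In a gadget $\lambda\notin O_c\cup\{l\}$, nothing was added. Again only $X$-names have an owner in $O_c$, and their consequents are carried already in $\I$.
\item For $c=1$ and gadget $i$, only $Y$-names have owner $i$. Each carried $Y^i_u$ has $u$ of phase $0$, so $X^i_{\nxt(u)}$ was added.
\item For $c=2$ and a gadget in $O_2$, every cell satisfies all consequents of the gadget, by (N2).
\end{itemize}
By Lemma~\ref{lem:hat}, $\widehat\J_c\models\K^*_{O_c}$. Every atom true in $\I_l$ is true in $\widehat\J_c$.

\emph{Step 2: the map on $\Delta$.}
A name is \emph{common} to $(d,e)$ if $d$ carries it in $\J_1$ and $e$ carries it in $\J_2$. We define $\pi(d,e)$ so that it carries all common names in $\I$.

Put $\pi(\rho,\rho)=\rho$. Every other pair involving $\rho$ or $*$, and every pair of cells from different gadgets, has no common name and is sent to $*$. Now let $a,b$ be cells of the same gadget.
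\begin{enumerate}
\item If the agent of $a$ is not in $O_1$, put $\pi(a,b)=a$. Nothing was added to $a$ in $\J_1$.
\item Otherwise, if the agent of $b$ is not in $O_2$, put $\pi(a,b)=b$. Nothing was added to $b$ in $\J_2$.
\end{enumerate}
These cases cover $a=b$, so $\pi(d,d)=d$ on $\Delta$.

In the remaining cases the agents differ. Hence the gadget is $l$ and the holes differ, so no $X$- or $W$-name is common. Let $a,b$ have states $x,y$ and phases $p,q$. The $Y$-name that $a$ carries in $\I$, if any, belongs to a state $u$ of phase $p-1$ with $\sigma(u)=\hole(x)$. The added $Y$-names belong to states of phase $p$. The same holds for $b$, $y$ and $q$.
\begin{enumerate}\setcounter{enumi}{2}
\item If $p=q+1$, put $\pi(a,b)=a$. Modulo $3$, the sets $\{p-1,p\}$ and $\{q-1,q\}$ share only $p-1$. So $a$ carries any common name already in $\I$.
\item If $q=p+1$, put $\pi(a,b)=b$, by symmetry.
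\item If $p=q$, a common name $Y^l_u$ was added to both cells or to neither. The latter is impossible because the holes differ. So $u[\hole(x)]=x$ and $u[\hole(y)]=y$. By (S1), at most one proper $u$ satisfies these equations. If there is none, put $\pi(a,b)=*$. Otherwise let $\pi(a,b)$ be the cell of gadget $l$ with state $\nxt(u)$ whose row is that of $a$ followed by the main tile of $\nxt(u)$. By (S2), this cell carries $Y^l_u$ in $\I$.
\end{enumerate}

\emph{Step 3: edges.}
Let $d\to d'$ and $e\to e'$ be edges. We need an edge from $\pi(d,e)$ to $\pi(d',e')$. This is clear if either image is $*$, so assume that neither is. Then none of the four elements is $*$. Since $*$ is the only predecessor of $\rho$, both $d'$ and $e'$ are cells.

If $d=e=\rho$, the main tiles of $d'$ and $e'$ are in $\Bt$. The main tile of $\pi(d',e')$ is one of them or an $H$-successor of one. It is in $\Bt$ by (N1), so the edge exists.

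Otherwise $d$ and $e$ are cells. Edges between cells preserve gadget, hole and width, and hence agent and phase. So the same case of Step~2 applies to $(d,e)$ and $(d',e')$. In cases 1--4, the required edge is one of the two given edges. In case~5, let $u$ and $u'$ be the full states obtained for the two pairs. Each slot is filled in $d$ or in $e$, so $u\uparrow u'$. Hence $\sigma(u)=\sigma(u')$ and $\nxt(u)\uparrow\nxt(u')$. Together with the edge $d\to d'$, this gives the required edge.

\emph{Step 4: the switches.}
Put $\pi([d,A],[e,A])=[\pi(d,e),A]$, and send all other pairs involving a new element to $*$. The identity $\pi(z,z)=z$ persists. For pairs of the first kind, common names are preserved by Step~2, since $C_A$ is a conjunction of names. For the other pairs, and for $(*,*)$, only names $E_j$ and $F_j$ can be common, and $*$ carries all of these.

Consider an edge of the product that involves a new element and has neither end mapped to $*$. New elements have no successor except $*$. So the edge leads from a pair $(d,e)$ to $([d,A],[e,A])$, and its image is an edge.

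Thus $\pi$ is a merge map from $\widehat\J_1\times\widehat\J_2$ to $\I_l$, and Lemma~\ref{lem:merge} applies.
\end{proof}

\paragraph{Whole Sessions.}
A negative answer creates a new negative test case, and this could turn further sets of sentences into queries. To control this effect, Lemma~\ref{lem:sound} allows the union of $n-2$ repairs in its second premise.

\begin{lemma}\label{lem:poor}
If the tiling system is unsolvable and $\Pi$ is an $n$-choice DPI, then $\Pi$ is poor.
\end{lemma}
\begin{proof}
For $S\subseteq\Z_n$, let $Z_S$ be the set of existential rules $\beta$ such that
\[
\I_l\models\beta\quad\text{and}\quad\K^*_{S\setminus\{l\}}\models\beta\qquad\text{for all }l\in\Z_n.
\]
Note that $S'\subseteq S$ implies $Z_{S'}\subseteq Z_S$. Consider a session with only negative answers, and let $S$ index the remaining diagnoses. We maintain the invariant
\begin{equation}\label{eq:inv}
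\K_j^*\cup Z_S\text{ is not faulty in the current DPI, for every }j\in S.
\end{equation}
Initially it holds, as $\I_j$ witnesses. The invariant implies that no query is contained in $Z_S$, since such a set has empty $\DD^-$.

Let $Q$ be the next query. Suppose that $\K_i^*$ and $\K_j^*$ entail $Q$ for distinct $i,j\in S$. Every $S\setminus\{l\}$ contains $i$ or $j$, so $\K^*_{S\setminus\{l\}}\models Q$. Moreover, $\I_l\models Q$ for $l\in\{i,j\}$ by Lemma~\ref{lem:model}, and for all other $l$ by Lemma~\ref{lem:sound}. Hence $Q\subseteq Z_S$, which is impossible. Therefore $\DD^+(Q)=\{\D_i\}$ for a single $i$.

The negative answer leaves $S'=S\setminus\{i\}$. Since $Z_{S'}\subseteq Z_S$, the invariant can fail only through the new test case. So suppose that $\K_j^*\cup Z_{S'}\models Q$ for some $j\in S'$. For $l\neq j$, the KB $\K^*_{S'\setminus\{l\}}$ contains $\K_j^*$ and entails $Z_{S'}$. Thus
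\begin{equation}\label{eq:rest}
\K^*_{S'\setminus\{l\}}\models Q\qquad\text{for all }l\neq j.
\end{equation}
Now $\K^*_{S\setminus\{l\}}\models Q$ holds for $l=i$ by \eqref{eq:rest}, and for $l\neq i$ because $\K_i^*\models Q$. Further, $\I_i\models Q$ because $\I_i\models\K_i^*$, and $\I_j\models Q$ because $\I_j\models\K_j^*\cup Z_{S'}$. For $l\notin\{i,j\}$ we have $S'\setminus\{l\}\subseteq\Z_n\setminus\{i,l\}$, so \eqref{eq:rest} and Lemma~\ref{lem:sound} give $\I_l\models Q$. Again $Q\subseteq Z_S$, a contradiction. Hence \eqref{eq:inv} is preserved.
\end{proof}

\subsection{Undecidability and Its Consequences}

\begin{proposition}[Main Result]\label{prop:main}
Let $n\geq3$. No algorithm accepts every rich $n$-choice DPI and rejects every poor one, even if it may behave arbitrarily on all other inputs.
\end{proposition}
\begin{proof}
Such an algorithm would decide solvability as follows. Given a tiling system, construct $\Pi$ and use an $\EL$ reasoner to test whether $\K^*_{\{i,l\}}\models\gamma$ for all $i\neq l$. A solvable system passes this test, because $\K^*_{\{i,l\}}\models\K_l^*\cup Q_l$ by Lemma~\ref{lem:complete}. So if the test fails, the system is unsolvable.

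If the test succeeds, $\Pi$ is an $n$-choice DPI by Lemma~\ref{lem:model}. It is rich if the system is solvable (Lemma~\ref{lem:complete}) and poor otherwise (Lemma~\ref{lem:poor}). Run the assumed algorithm on $\Pi$.
\end{proof}

In the following corollaries, queries are taken from a Horn extension of $\EL$ with decidable entailment.

\begin{corollary}\label{cor:undec}
The Q-Partition Problem is undecidable, even for $\EL$ DPIs with three minimal diagnoses, one role name and one negative test case. It is also undecidable whether every q-partition with empty $\DD^0$ of such a DPI is canonical.
\end{corollary}
\begin{proof}
Take $n=3$. In a rich DPI, $\langle\{\D_1,\D_2\},\{\D_0\},\emptyset\rangle$ is a non-canonical q-partition. In a poor DPI it is not a q-partition, and every split that is one is canonical.
\end{proof}

By Lemma~\ref{lem:com}, this can be stated without reference to debugging. It is undecidable whether an $\EL$ TBox, together with the common $\EL$ consequences of two other $\EL$ TBoxes, entails an inclusion between concept names.

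\begin{corollary}\label{cor:measure}
Let $n\geq4$ be even, and let an algorithm return a query for every $n$-choice DPI. Then there is an $n$-choice DPI that admits a query with $\mathsf{SPL}$ value $0$, but on which the returned query has the worst possible value $n-2$. Under uniform diagnosis probabilities, this query is not optimal for $\mathsf{ENT}$ either.
\end{corollary}
\begin{proof}
The returned query $Q$ has $|\DD^+(Q)|=1$ on every poor DPI, and this property is decidable. By Proposition~\ref{prop:main}, it also holds on some rich DPI. There $\mathsf{SPL}(Q)=n-2$, and $\DD^+(Q)$ has probability $1/n$. Lemma~\ref{lem:rich} provides a query that splits the diagnoses exactly in half.
\end{proof}

\begin{corollary}\label{cor:session}
For every $n\geq3$ and every debugger, there is an $n$-choice DPI such that
\begin{enumerate}
\item some strategy ends every session after at most $\lceil\log_2n\rceil$ $\EL$ queries, and
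\item the debugger asks $n-1$ queries in the worst case and at least $n/2$ on average.
\end{enumerate}
In 2, the user answers positively exactly the queries entailed by $\K_j^*$. The worst case and the uniform average are taken over $j\in\Z_n$.
\end{corollary}
\begin{proof}
Run the debugger with negative answers only, and test whether each query has $|\DD^+|=1$. This is an algorithm, and it accepts every poor DPI. By Proposition~\ref{prop:main}, it accepts some rich DPI. Lemma~\ref{lem:rich} gives the first claim for that DPI.

Let the run exclude $\D_{j_1},\dots,\D_{j_{n-1}}$ in this order and leave $\D_{j_n}$. The user with index $j_t$ answers the first $t-1$ queries negatively, and is therefore asked at least $\min\{t,n-1\}$ queries. The average of these numbers is $\frac{n-1}{2}+\frac{n-1}{n}\geq\frac n2$.
\end{proof}

\begin{remark}
No computable function of a rich DPI bounds the size of its smallest $\EL$ query with $|\DD^+|\geq2$. Up to renaming symbols outside the DPI, there are only finitely many candidates of bounded size. Testing them all would contradict Proposition~\ref{prop:main}.\qed
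\end{remark}

\begin{remark}
Corollary~\ref{cor:session} fails if queries may use $\ALC$. An $n$-choice DPI has one negative test case, so by Proposition~\ref{prop:bool} every split $\langle\DD\setminus\{\D_l\},\{\D_l\},\emptyset\rangle$ has an $\ALC$ query $Q_l$. These queries can be found by enumeration. The strategy of Lemma~\ref{lem:rich} then needs at most $\lceil\log_2n\rceil$ queries on every $n$-choice DPI.\qed
\end{remark}

\section{Summary and Conclusion}\label{sec:conclusion}

We asked whether the search for q-partitions in \cite{Rod16} can be made complete. The findings fall into three parts.
\begin{enumerate}
\item \emph{Canonical q-partitions.} They do not include all q-partitions with empty $\DD^0$. With consistency as the only requirement, the missing ones can be recognized in Propositional Logic, in Datalog and for $\ALC$ TBoxes.
\item \emph{Single queries.} In $\EL$ and its decidable Horn extensions they cannot be recognized, and optimal queries for $\mathsf{SPL}$ and $\mathsf{ENT}$ cannot be computed. Decidable reasoning is therefore not enough for any logic-independent method to guarantee optimality among all queries.
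\item \emph{Sessions.} In the same logics, every deterministic, terminating debugger needs $n-1$ queries on some instance where $\lceil\log_2 n\rceil$ suffice. On $n$-choice DPIs, canonical queries never need more than $n-1$. In this worst-case sense, no amount of reasoning improves on them.
\end{enumerate}
These are worst-case results, and they do not conflict with the good performance of canonical queries reported in \cite{RSS}. Our instances use cyclic TBoxes, and we have not settled the acyclic case. The session bound also uses the requirement that each question be a query. We leave open how much a debugger can gain from preparatory questions whose answers may exclude no diagnosis.

\end{document}
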